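\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title[The universal degree of semi-infinite programs]{The universal degree of convex semi-infinite polynomial programs over balls, spheres and polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which degree in the index variable allows semi-infinite systems of sos-convex polynomial inequalities over a simple index set to describe every closed convex semialgebraic set with nonempty interior. The answer is three for balls and spheres, and four for boxes and polytopes. Inequalities that are affine in the decision variable attain these values, and neither convex nonlinearity nor auxiliary variables can lower them. The upper bounds come from the theorem that every compact convex semialgebraic set is the image of a Euclidean ball under a cubic map. It follows that every semialgebraic norm is a restriction of the spectral norm of symmetric tensors of order three, and that every proper semialgebraic cone is a linear section of a cone of nonnegative quartic forms. The lower bound shows that some convex semialgebraic sets have no lift over copositive matrices or copositive cubic forms.
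\end{abstract}

\subjclass[2020]{90C34; 90C22; 14P10; 15A69}
\keywords{convex semi-infinite systems; convex semialgebraic sets; polynomial images of balls; tensor spectral norm; copositive lifts}

\maketitle

\section{Introduction}

A fractional semi-infinite polynomial programming (FSIPP) problem reads
\begin{equation}\label{FSIPP}
\left\{
\begin{aligned}
r^\star:=\min_{x\in\RR^m}&\ \frac{f(x)}{g(x)}\\
\text{s.t.}&\ \varphi_1(x)\le0,\ldots,\varphi_s(x)\le0,\\
&\ p(x,y)\le0,\quad\forall y\in\Y\subset\RR^n,
\end{aligned}\right.\tag{FSIPP}
\end{equation}
with real polynomials $f,g,\varphi_j,p$ and a compact index set $\Y$. We write $\K$ for its feasible set and $d_y$ for the degree of $p$ in $y$. Our subject is the constraint system, for which the usual hypotheses are:

\smallskip
\noindent{\bf A1:} the polynomials $\varphi_j$ and $p(\cdot,y)$, $y\in\Y$, are sos-convex;

\noindent{\bf A2:} some point satisfies all the constraints strictly (Slater's condition).
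\smallskip

Here sos-convex means that the Hessian has the form $H(x)^TH(x)$ for a polynomial matrix $H$. Affine functions are the simplest examples.

Several hierarchies of semidefinite programming (SDP) relaxations are available for problems of this kind; see \cite{GGL,GS,HKN}. Guo and Zhang \cite{GZ} used the measure-based nonnegativity test of Lasserre \cite{L11} to obtain lower bounds converging to $r^\star$ and outer approximations converging to a compact $\K$. Their method needs the moments of a measure on $\Y$, and they implement it for four kinds of \emph{simple} index sets: boxes, spheres, balls and polytopes. All their test problems have $d_y=2$.

This raises the question of how much can be modelled with a simple index set and a small $d_y$. If $\Y$ is simple and {\bf A1-2} hold, then $\K$ is closed, convex and semialgebraic, and has nonempty interior. Define the \emph{universal degree} of a class of index sets as the least $d$ such that every set with these properties, in every dimension $m$, is the feasible set of a system satisfying {\bf A1-2} with $\Y$ in the class and $d_y\le d$. The number $n$ of index variables is unrestricted. Since the boundary of $\K$ can have arbitrarily high degree and complicated singularities, it is not evident that such a $d$ exists. We prove that
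\begin{center}
\emph{the universal degree is $3$ for balls and for spheres,\\ and it is $4$ for boxes and for polytopes.}
\end{center}
The upper bounds hold with $s=0$ and $p$ affine in $x$ (Theorem \ref{th:describe}). The lower bounds remain true if we allow arbitrary convex polynomials, drop {\bf A2}, and take projections of feasible sets (Theorem \ref{th:lower}).

The case $d_y=2$ is closely related to semidefinite representability. A linear matrix inequality $A(x)\succeq0$ is the system $-y^TA(x)y\le0$ indexed by a sphere. Its solution set is called a spectrahedron, and an affine image of a spectrahedron is said to have a semidefinite representation (SDr). Conversely, if $\Y$ is a ball or a sphere, $d_y\le2$ and {\bf A1} holds, then the S-lemma and Lasserre's Jensen inequality \cite{L09} give an SDr of $\K$. Helton and Vinnikov \cite{HV} showed that $\{x_1^4+x_2^4\le1\}$ is not a spectrahedron. Scheiderer \cite{Sch} disproved the conjecture of Helton and Nie \cite{HN} that every convex semialgebraic set has an SDr. So the failure of degree two on balls and spheres under {\bf A1} follows from known results. Our upper bound says that one more degree removes every obstruction, without any projection. Our lower bound for polytopes does not follow from \cite{Sch}, because quadratic systems over a simplex already describe sets with no SDr \cite{BKT}.

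By polarity, the upper bounds reduce to a problem on images of balls. Kubjas, Parrilo and Sturmfels \cite{KPS} asked for polynomial maps from a ball onto convex polygons. Fernando and Ueno \cite{FU} constructed such maps onto convex polytopes and many other sets. Carbone and Fernando \cite{CF} characterized the images of balls under Nash maps. These works aim at a ball of small dimension. What we need is an absolute bound on the degree, and Theorem \ref{th:image} supplies it: \emph{every nonempty compact convex semialgebraic set is a cubic image of a ball}. For centrally symmetric sets the map can be taken homogeneous. As a result, the subspaces of real symmetric tensors of order three with the spectral norm are, up to isometry, exactly the finite-dimensional normed spaces with a semialgebraic unit ball (Corollary \ref{cor:norm}).

The proofs build on three earlier ideas. Treating Lagrange multipliers as additional variables, so that a residual enters only to second order, is familiar from exact augmented Lagrangians \cite{DG} and adjoint error correction \cite{PG}. Encoding a quartic by a cubic on a larger sphere goes back to Nesterov's NP-hardness proof \cite{Nes}. That reduction preserves one optimal value, whereas we must preserve a whole support function, with linear dependence on its argument. For the lower bound we follow Scheiderer's strategy \cite{Sch} (see also \cite{Faw}) of expanding a certificate at a generic point. The additional observation is that near an interior minimizer a cubic behaves like a sum of squares, uniformly in its coefficients.

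Section \ref{sec:pre} gathers notation and the results that we quote. Section \ref{sec:upper} constructs the descriptions of degree three and four and draws some consequences. Their optimality is proved in Section \ref{sec:lower}, with one limiting argument deferred to the appendix. Section \ref{sec:ex} contains two explicit examples.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The closed unit ball and the unit sphere of $\RR^n$ are $\B^n$ and $\Sp^{n-1}$, and $\mathcal S^N$ is the space of real symmetric $N\times N$ matrices. A \emph{form} is a homogeneous polynomial. A \emph{Nash map} is a real analytic map with semialgebraic graph. A convex cone is \emph{proper} if it is closed and pointed and has nonempty interior. We use freely the Tarski--Seidenberg theorem and the existence of semialgebraic choice functions \cite{BCR,vdD}.

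The first two results concern Nash maps.

\begin{proposition}[{\cite[Theorem 1.19]{CF}}]\label{prop:CF}
Let $C\subset\RR^m$ be a compact convex semialgebraic set with nonempty interior. Then there is a Nash map $F:\RR^m\to\RR^m$ with $F(\RR^m)=F(\B^m)=C$.
\end{proposition}

The cited theorem gives a Nash map on $\RR^m$ with $F(\B^m)=C$ whenever $C$ is compact, semialgebraic, $m$-dimensional and connected by analytic paths. To have $F(\RR^m)=C$ as well, precompose with $u\mapsto2u/(1+\|u\|^2)$, which maps both $\RR^m$ and $\B^m$ onto $\B^m$.

\begin{proposition}[{Artin--Mazur, see \cite[Theorem 8.4.4]{BCR}}]\label{prop:AM}
Let $F:\RR^m\to\RR^m$ be a Nash map with $F(0)=0$. Then there are a Nash germ $a:(\RR^m,0)\to(\RR^l,0)$, a matrix $E\in\RR^{m\times l}$ and a polynomial map $H:\RR^m\times\RR^l\to\RR^l$ such that
\[
F(u)=Ea(u),\qquad H(u,a(u))=0,\qquad\det\partial_aH(0,0)\ne0 .
\]
\end{proposition}

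This is the local form of the statement that, after coordinates are added, the graph of $F$ becomes an open subset of a nonsingular algebraic set.

The next two results are used only in Section \ref{sec:lower}. The first is Puiseux's theorem with parameters.

\begin{proposition}[see \cite{Paw}]\label{prop:Puiseux}
Let $U\subset\RR^4$ be a nonempty open semialgebraic set and let $y:U\times(0,1)\to\RR^n$ be semialgebraic. Then there are an open ball $U'\subset U$, a number $\varepsilon_0>0$ and an integer $b\ge1$ with the following property. On $U'\times(0,\varepsilon_0)$, each coordinate $y_j(t,\varepsilon^b)$ is either identically zero or equal to $\varepsilon^{r_j}\bar y_j(t,\varepsilon)$, where $r_j\in\mathbb Z$ and $\bar y_j$ is analytic and nowhere zero on $U'\times(-\varepsilon_0,\varepsilon_0)$.
\end{proposition}

We call a map of $(t,\varepsilon)$ \emph{prepared over $U'$} if its coordinates have the form just described. The second result is the Karush--Kuhn--Tucker theorem for convex semi-infinite programs.

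\begin{proposition}[see \cite{LS}]\label{prop:KKT}
Let $\mathcal I$ be a compact set of convex polynomials of bounded degree on $\RR^m$, all of them negative at some common point. Suppose that $\langle e,x\rangle$ attains its minimum over $\{x\mid q(x)\le0,\ \forall q\in\mathcal I\}$ at $x=0$. Then $-e$ is a nonnegative combination of at most $m$ vectors $\nabla q(0)$ with $q\in\mathcal I$ and $q(0)=0$.
\end{proposition}

\section{Descriptions of degree three and four}\label{sec:upper}

We want to replace the Nash map $F$ of Proposition \ref{prop:CF} by a cubic map. Locally, the graph of $F$ can be encoded by quadratic equations. A polynomial penalty for violating these equations grows only quadratically with the residual. So we first construct a cubic map that reproduces $F$ with an error quadratic in the residual. We then build a penalty of degree three on a sphere, and use it to push the erroneous values back into $C$.

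\subsection{A cubic Lagrangian}

\begin{lemma}\label{lem:lag}
Let $F:\RR^m\to\RR^m$ be a Nash map with $F(0)=0$. Then there are an analytic germ $w:(\RR^m,0)\to(\RR^q,0)$, a constant $c>0$, and polynomial maps
\[
L,\Psi:\RR^{m+q}\to\RR^m,\qquad G:\RR^{m+q}\to\RR^q
\]
vanishing at the origin, with $\deg L\le1$, $\deg G\le2$ and $\deg\Psi\le3$, such that $G(u,w(u))=0$ and
\begin{equation}\label{eq:lag}
\|L(u,w)-F(u)\|\le c\|G(u,w)\|,\qquad\|\Psi(u,w)-F(u)\|\le c\|G(u,w)\|^2
\end{equation}
for all $(u,w)$ near the origin.
\end{lemma}

\begin{proof}
Take $a,E,H$ from Proposition \ref{prop:AM}. We first arrange that $\deg H\le2$. Put $\zeta=(u,a)$. For each monomial $\zeta^\alpha$ with $2\le|\alpha|\le\deg H$, choose $i$ with $\alpha_i>0$, and introduce a variable $a_\alpha$ together with the equation $a_\alpha-\zeta_ia_{\alpha-e_i}=0$. Here $e_i$ is the $i$-th unit vector and $a_{e_j}$ stands for $\zeta_j$. Replace each such $\zeta^\alpha$ in $H$ by $a_\alpha$. The enlarged system has degree at most two. At the origin, its Jacobian with respect to $(a,(a_\alpha))$ is block triangular with diagonal blocks $\partial_aH(0,0)$ and the identity. So it again has the properties in Proposition \ref{prop:AM}, and we keep the notation $a,E,H$ for it.

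Now the matrix $J(u,a):=\partial_aH(u,a)$ has affine entries. Let $\lambda_0:=EJ(0,0)^{-1}$, introduce a matrix variable $\lambda\in\RR^{m\times l}$, and set $w=(a,\lambda)$ and
\[
\begin{aligned}
G&:=\big(H(u,a),\ (\lambda_0+\lambda)J(u,a)-E\big),\\
L&:=Ea,\qquad\Psi:=Ea-(\lambda_0+\lambda)H(u,a).
\end{aligned}
\]
These maps vanish at the origin and have the stated degrees. The equation $G=0$ is solved by $w(u):=(a(u),\,EJ(u,a(u))^{-1}-\lambda_0)$. The Jacobian $\partial_wG(0,0)$ is block triangular, with invertible diagonal blocks $J(0,0)$ and $\lambda\mapsto\lambda J(0,0)$. Hence $\|w-w(u)\|\le c'\|G(u,w)\|$ near the origin.

At $w=w(u)$ we have $L=\Psi=F(u)$. There we also have $\partial_a\Psi=E-(\lambda_0+\lambda)J=0$, and $\partial_\lambda\Psi=0$ because $H=0$. Taylor's theorem in $w$ gives \eqref{eq:lag}.
\end{proof}

\subsection{Cubic images of balls}

For $z=(v,Z)\in\RR^N\times\mathcal S^N$, define
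\[
\tau(z):=\frac{\|z\|^2}{2}-1,\qquad\omega(z):=\Big(\frac{1+\|z\|^2}{3}\Big)^{3/2},
\]
and
\begin{equation}\label{eq:P}
P(z):=\|Z-vv^T\|^2-(\|v\|^2-1)^2=\|Z\|^2-2v^TZv+2\|v\|^2-1 .
\end{equation}
The quartic terms cancel, so $P$ is a cubic. On the sphere $\tau=0$ it nevertheless controls $Z-vv^T$.

\begin{lemma}\label{lem:pen}
For $\|z\|\le2$ we have
\[
\frac{\tau^2}{8}\le\omega-1-\tau\le\tau^2\qquad\text{and}\qquad P\ge\frac14\|Z-vv^T\|^2-4\tau^2 .
\]
\end{lemma}

\begin{proof}
Here $|\tau|\le1$ and $\omega=(1+2\tau/3)^{3/2}$. The second derivative of this function of $\tau$ is $\frac13(1+2\tau/3)^{-1/2}\in[\frac14,2]$. This gives the first claim.

Let $\alpha=\|v\|^2$, $\beta=\|Z\|\le2$ and $e=\|Z-vv^T\|$, so that $|\beta-\alpha|\le e$. From
\[
2\tau=\alpha+\beta^2-2=(\alpha-1)(\beta+2)+(\beta-\alpha)(\beta+1)
\]
we get $|\alpha-1|\le\frac34e+|\tau|$. Thus $(\alpha-1)^2\le\frac34e^2+4\tau^2$, which is the second claim.
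\end{proof}

\begin{proposition}\label{prop:patch}
Let $F:\RR^m\to\RR^m$ be a Nash map, $u_0\in\RR^m$ and $\epsilon>0$. Then there are a neighbourhood $U$ of $u_0$, an integer $n$, a cubic form $T$ on $\RR^n$ and a map $\psi:\RR^n\to\RR^m$ whose components are cubic forms, such that
\begin{enumerate}[\upshape(i)]
\item $|T(y)|\le1$ and $\|\psi(y)\|\le\epsilon$ for all $y\in\Sp^{n-1}$;
\item $\dist\big(F(u_0)+\psi(y),F(\RR^m)\big)\le\epsilon\,(1-T(y))$ for all $y\in\Sp^{n-1}$;
\item for each $u\in U$ there is $y\in\Sp^{n-1}$ with $T(y)=1$ and $F(u_0)+\psi(y)=F(u)$.
\end{enumerate}
\end{proposition}

\begin{proof}
After translations, $u_0=0$ and $F(0)=0$. Take $L,G,\Psi$ from Lemma \ref{lem:lag}. We regard them as maps of $v=(u,w,\xi)\in\RR^N$, $N=m+q+1$, that do not depend on the slack variable $\xi$. Write $G(v)=G_1(v)+G_2(vv^T)$ with linear maps $G_1,G_2$. For $0<\delta\le1$ and $0<\eta\le1/64$, put
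\[
\begin{aligned}
\ell_\delta(z)&:=G_1(v)+\delta G_2(Z),\\
T_\delta(z)&:=1+\tau(z)-\eta\big(P(z)+\|\ell_\delta(z)\|^2\big),\\
\psi_\delta(z)&:=\Psi(\delta v)+\tau(z)L(\delta v),\\
D_\delta(z)&:=\tau(z)^2+\|Z-vv^T\|^2+\|\ell_\delta(z)\|^2 .
\end{aligned}
\]
Both $T_\delta$ and $\psi_\delta$ have degree at most three. Below, the constants $c_1,c_2,c_3$ do not depend on $\delta$.

Let $\|z\|\le2$. Since $\frac18-4\eta\ge\frac\eta4$, Lemma \ref{lem:pen} gives
\begin{equation}\label{eq:gain}
\omega-T_\delta\ge\frac\eta4D_\delta .
\end{equation}
Next, $G(\delta v)=\delta\ell_\delta(z)-\delta^2G_2(Z-vv^T)$, so $\|G(\delta v)\|\le c_1\delta\sqrt{D_\delta}$. Consider the identity
\[
\psi_\delta-\omega F(\delta u)=\big(\Psi(\delta v)-F(\delta u)\big)+\tau\big(L(\delta v)-F(\delta u)\big)-(\omega-1-\tau)F(\delta u).
\]
For small $\delta$ we can apply \eqref{eq:lag} at $\delta v$. The first two terms are then $O(\delta^2D_\delta)$ and $O(\delta D_\delta)$. The third is $O(\delta\tau^2)$ by Lemma \ref{lem:pen}. Therefore
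\begin{equation}\label{eq:loss}
\|\psi_\delta(z)-\omega(z)F(\delta u)\|\le c_2\,\delta D_\delta(z)\qquad\text{for }\|z\|\le2 .
\end{equation}

We now homogenize. Identify $\RR\times\RR^N\times\mathcal S^N$ isometrically with $\RR^n$, and write $y=(y_0,y')$. For a polynomial $h(z)$ of degree at most three, let $\widehat h$ be the cubic form $(\sqrt3y_0)^3h(y'/y_0)$. The map $y\mapsto z=y'/y_0$ is a bijection from the cap $\Omega:=\{y\in\Sp^{n-1}\mid y_0\ge1/\sqrt5\}$ onto the ball $\|z\|\le2$, and
\[
\widehat h(y)=h(z)/\omega(z)\qquad\text{for }y\in\Omega .
\]
Set $T:=\widehat{T_\delta}$ and $\psi:=\widehat{\psi_\delta}$.

On the sphere, $\widehat{1+\tau}=\frac{3\sqrt3}{2}y_0(1-y_0^2)$. Outside $\Omega$ this is at most $\sqrt{108/125}<0.93$. The coefficients of $P+\|\ell_\delta\|^2$ are bounded for $\delta\le1$. Hence we can fix $\eta$, independently of $\delta$, so that $T\le0.95$ on $\Sp^{n-1}\setminus\Omega$. On $\Omega$ we have $T\le1$ by \eqref{eq:gain}. As $T$ is odd, $|T|\le1$ on the sphere. Since $L$ and $\Psi$ vanish at the origin, we also have $\|\psi\|\le c_3\delta$ on the sphere.

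For $y\in\Omega$, the estimates \eqref{eq:gain} and \eqref{eq:loss} yield
\[
\|\psi(y)-F(\delta u)\|\le\frac{4c_2}{\eta}\,\delta\,(1-T(y)).
\]
For $y\in\Sp^{n-1}\setminus\Omega$ we have $\|\psi(y)-F(0)\|\le20c_3\delta\,(1-T(y))$. So (i) and (ii) hold once $\delta$ is small enough. Fix such a $\delta$.

Let $U$ be a neighbourhood of $0$ on which $\|(u,w(u))\|\le\delta$. For $u\in U$, choose $\xi$ so that $v=(u/\delta,w(u)/\delta,\xi)$ is a unit vector, and let $z=(v,vv^T)$. Then $\tau=P=0$, $\omega=1$ and $\ell_\delta(z)=G(\delta v)/\delta=0$. At the corresponding point $y\in\Omega$ we get $T(y)=1$ and $\psi(y)=\Psi(u,w(u))=F(u)$. This proves (iii).
\end{proof}

\begin{theorem}\label{th:image}
Let $C\subset\RR^m$ be a nonempty compact convex semialgebraic set. For every sufficiently large $n$ there is a polynomial map $\Phi:\RR^n\to\RR^m$ of degree at most three with
\[
\Phi(\B^n)=\Phi(\Sp^{n-1})=C .
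\]
If $C=-C$, the components of $\Phi$ can be chosen to be cubic forms.
\end{theorem}

\begin{proof}
The case of a point is trivial. Otherwise we work in the affine hull of $C$, and may assume that $3\epsilon\B^m\subset C$ for some $\epsilon>0$. If $C=-C$, this requires no translation. Take $F$ from Proposition \ref{prop:CF}. For $u_0\in\B^m$, take $U,T,\psi$ from Proposition \ref{prop:patch}.

Let $y$ be a unit vector. We claim that
\begin{equation}\label{eq:inside}
tF(u_0)+\psi(y)\in C\quad\text{whenever }t\in[0,1]\text{ and }1-T(y)\le2(1-t).
\end{equation}
Indeed, (ii) gives $F(u_0)+\psi(y)=c+e$ with $c\in C$ and $\|e\|\le2\epsilon(1-t)$. By (i),
\[
tF(u_0)+\psi(y)=tc+\big(te+(1-t)\psi(y)\big)\in tC+(1-t)\,3\epsilon\B^m\subset C .
\]

Define
\[
\phi(y):=\tfrac12\big(\|y\|^2+T(y)\big)F(u_0)+\psi(y).
\]
By \eqref{eq:inside} with $t=(1+T(y))/2$, the map $\phi$ sends the unit sphere into $C$. By (iii), the image of the sphere contains $F(U)$. For a unit vector $\theta$ and $0\le r\le1$,
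\[
\phi(r\theta)=r^2\big((1-r)\tfrac12F(u_0)+r\phi(\theta)\big)\in r^2C .
\]

If $C=-C$, define instead $\phi:=T\,F(u_0)+\psi$. For a unit vector $y$ with $T(y)\ge0$, we get $\phi(y)\in C$ from \eqref{eq:inside} with $t=T(y)$. As $T$ and $\phi$ are odd, the same holds when $T(y)\le0$. Again the image of the sphere contains $F(U)$, and $\phi(r\theta)\in r^3C\subset r^2C$.

Cover $\B^m$ by finitely many such neighbourhoods $U_1,\ldots,U_l$, with maps $\phi_1,\ldots,\phi_l$ in disjoint groups of variables, and put
\[
\Phi(y^{(1)},\ldots,y^{(l)}):=\phi_1(y^{(1)})+\cdots+\phi_l(y^{(l)}).
\]
For $\|y\|\le1$, convexity gives $\Phi(y)\in\sum_i\|y^{(i)}\|^2C=\|y\|^2C\subset C$. The image of the unit sphere contains $\bigcup_iF(U_i)=C$. Finally, adding variables on which $\Phi$ does not depend preserves both properties.
\end{proof}

\subsection{Feasible sets of FSIPP}

\begin{theorem}\label{th:describe}
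Let $\K\subset\RR^m$ be a closed convex semialgebraic set with nonempty interior, and let $n$ be sufficiently large. Suppose that either
\begin{enumerate}[\upshape(i)]
\item $\Y=\B^n$ or $\Y=\Sp^{n-1}$, and $d=3$; or
\item $\Y\subset\RR^n$ is any compact set with nonempty interior, and $d=4$.
\end{enumerate}
Then there is a polynomial $p(x,y)$, affine in $x$ and of degree at most $d$ in $y$, such that
\[
\K=\{x\in\RR^m\mid p(x,y)\le0,\ \forall y\in\Y\}
\]
and {\bf A1-2} hold.
\end{theorem}

\begin{proof}
Translate $\K$ so that $0$ is an interior point. The polar set $C:=\{c\mid\langle x,c\rangle\le1,\ \forall x\in\K\}$ is nonempty, compact, convex and semialgebraic, and its polar is $\K$. Take $\Phi$ from Theorem \ref{th:image}. In case (i), let
\begin{equation}\label{eq:cubicp}
p(x,y):=\langle x,\Phi(y)\rangle-1 .
\end{equation}

For (ii), multiply the constant and linear parts of $\Phi$ by $\|y\|^2$. This shows that $\Phi=\Phi_2+\Phi_3$ on the sphere, with $\Phi_j$ homogeneous of degree $j$. Fix $c\in C$ and define the quartics
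\[
\begin{aligned}
a(y)&:=\tfrac12(1+\|y\|^2)\Phi_2(y)+\Phi_3(y)+(\|y\|^2-1)^2c,\\
a_0(y)&:=\tfrac12(1+\|y\|^2)\|y\|^2+(\|y\|^2-1)^2>0 .
\end{aligned}
\]
For $r\ge0$ and $\theta\in\Sp^{n-1}$,
\[
a(r\theta)=\frac{r^2(1+r)^2}{4}\,\Phi(\theta)+\frac{r^2(1-r)^2}{4}\,\Phi(-\theta)+(r^2-1)^2c .
\]
The three weights are nonnegative and add up to $a_0(r\theta)$. Hence
\begin{equation}\label{eq:quartic}
(a/a_0)(\RR^n)=(a/a_0)(\Sp^{n-1})=C .
\end{equation}
After an affine change of $y$ we may assume that $\Y\supset\Sp^{n-1}$. Then $p(x,y):=\langle x,a(y)\rangle-a_0(y)$ describes $\K$.

In both cases {\bf A1} holds because $p$ is affine in $x$, and {\bf A2} holds at $x=0$.
\end{proof}

The spectral norm of a real symmetric tensor $\mathcal A$ of order three is $\|\mathcal A\|_\sigma:=\max_{\|y\|=1}\mathcal A(y,y,y)$. By a theorem of Banach \cite{Ban}, it equals the norm of $\mathcal A$ as a trilinear form.

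\begin{corollary}\label{cor:norm}
A norm $\|\cdot\|_X$ on $\RR^m$ has a semialgebraic unit ball if and only if there are real symmetric $n\times n\times n$ tensors $\mathcal A_1,\ldots,\mathcal A_m$, for some $n$, such that
\[
\|x\|_X=\|x_1\mathcal A_1+\cdots+x_m\mathcal A_m\|_\sigma\qquad\text{for all }x\in\RR^m .
\]
\end{corollary}

\begin{proof}
The right-hand side is a semialgebraic function of $x$. Conversely, apply the symmetric case of Theorem \ref{th:image} to the dual unit ball, and write the $i$-th component of $\Phi$ as $\mathcal A_i(y,y,y)$.
\end{proof}

This covers, for instance, the $\ell_p$-norms for all rational $p\ge1$. The analogous statement for matrices fails already for the $\ell_4$-norm on $\RR^2$, whose unit ball is not a spectrahedron.

\begin{corollary}\label{cor:cone}
Every proper semialgebraic cone is linearly isomorphic to the intersection of a linear subspace with the cone of nonnegative quartic forms in some number of variables.
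\end{corollary}

\begin{proof}
Let $C$ be a compact semialgebraic base of the dual cone, and construct $a,a_0$ satisfying \eqref{eq:quartic} as above. A point $x$ lies in the cone exactly when the quartic $\langle x,a(\cdot)\rangle$, or equivalently its homogenization, is nonnegative. The map $x\mapsto\langle x,a(\cdot)\rangle$ is injective because $C$ spans the space.
\end{proof}

\subsection{Some discussions}

Theorem \ref{th:describe} brings every convex semialgebraic body within the scope of the method of \cite{GZ}, with moments known in closed form. Let $\K$ be compact with $0$ in its interior, let $p$ be as in \eqref{eq:cubicp} with $n\ge2$, and let $\nu$ be the surface measure on $\Sp^{n-1}$. Since $p$ is affine in $x$, the $k$-th outer approximation of \cite{GZ} is, apart from a bounding ball, the spectrahedron
\[
\Lambda_k:=\Big\{x\ \Big|\ \int p(x,y)\sigma(y)\,\mathrm d\nu(y)\le0\ \text{ for all sums of squares }\sigma,\ \deg\sigma\le2k\Big\}.
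\]

\begin{corollary}
We have $\K\subset\Lambda_k\subset(1+O(k^{-2}))\K$ as $k\to\infty$. If $g>0$ on $\K$, then $0\le r^\star-\min_{\Lambda_k}f/g=O(k^{-2})$.
\end{corollary}

\begin{proof}
The first inclusion is clear. Let $\gamma$ be the Minkowski functional of $\K$. For $x\in\Lambda_k$, the function $h=\langle x,\Phi\rangle$ attains its maximum $\gamma(x)$ on the sphere at some $y^\star$. Its second derivatives along great circles are $O(\|x\|)$, and $\|x\|=O(\gamma(x))$ because $\K$ is compact. Hence
\[
h(y)\ge\gamma(x)\big(1-c(1-\langle y,y^\star\rangle)\big)\qquad\text{on }\Sp^{n-1},
\]
with $c$ independent of $x$. By \cite[Lemma 4]{dKL} and rotation invariance, some sum of squares $\sigma$ of degree at most $2k$ satisfies $\int\sigma\,\mathrm d\nu=1$ and $\int(1-\langle y,y^\star\rangle)\sigma\,\mathrm d\nu\le c'k^{-2}$, where $c'$ depends only on $n$. Thus $1\ge\int h\sigma\,\mathrm d\nu\ge\gamma(x)(1-cc'k^{-2})$. The last claim follows because $f/g$ is Lipschitz near $\K$.
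\end{proof}

\begin{remark}
These are statements about expressive power, and we claim no computational gain. The proof gives no useful estimate for $n$, and the $n$ in Theorem \ref{th:describe} cannot be bounded in terms of $m$. Indeed, for a fixed semialgebraic $\Y$, the planar sets described there form a semialgebraic family, so the polygons among them have a bounded number of vertices.
\end{remark}

\begin{remark}
The degree bound in Theorem \ref{th:image} has no analogue for general nonconvex sets. Any two points in the image of a ball under a map of degree $d$ are joined inside the image by a polynomial arc of degree at most $d$. For fixed $d$ this fails in a thin neighbourhood of a planar spiral with sufficiently many turns.
\end{remark}

\section{Sharpness analysis}\label{sec:lower}

We now show that neither degree in Theorem \ref{th:describe} can be lowered. Let $\mathcal N\subset\RR^{70}$ be the cone of nonnegative polynomials of degree at most four in $t=(t_1,\ldots,t_4)$. It is a proper semialgebraic cone. It contains the form
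\[
Q(t):=t_1^2t_2^2+t_2^2t_3^2+t_3^2t_1^2+t_4^4-4t_1t_2t_3t_4,
\]
which is not a sum of squares \cite{CL}. The restrictions on the degree enter through two elementary facts, the second of which is classical.

\begin{lemma}\label{lem:low}
\begin{enumerate}[\upshape(i)]
\item Let $h$ be a polynomial of degree at most three on $\RR^n$, and suppose that $h(z+v)\ge h(z)$ for $\|v\|\le\rho$, where $\rho>0$. Then there is $R\in\RR^{n\times n}$ with
\[
\big|h(z+v)-h(z)-\|Rv\|^2\big|\le\rho^{-1}\|v\|\,\|Rv\|^2\qquad\text{for all }v\in\RR^n .
\]
\item A quadratic form that is nonnegative on the cone $\{(y_0,y')\mid y_0=\|y'\|\}$ agrees on this cone with a positive semidefinite quadratic form.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $h(z+v)-h(z)=h_2(v)+h_3(v)$ with forms $h_j$ of degree $j$. Evaluation at $\pm\rho v/\|v\|$ gives $|h_3(v)|\le\rho^{-1}\|v\|h_2(v)$. In particular $h_2\ge0$, so $h_2(v)=\|Rv\|^2$ for some $R$.

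(ii) Call the form $h$, and let $\bar y$ minimize $h(1,\cdot)$ on the unit sphere. For a suitable Lagrange multiplier $\mu$,
\[
h(1,y')-\mu(1-\|y'\|^2)=h(1,\bar y)+h_2(y'-\bar y)
\]
with a quadratic form $h_2$. Every line through $\bar y$ that is not tangent to the sphere meets it again. So $h_2\ge0$ on a dense set of directions, and hence everywhere. The required form is $h(1,\bar y)y_0^2+h_2(y'-y_0\bar y)$.
\end{proof}

The constant in (i) does not depend on the coefficients of $h$. This allows us to pass to limits, which is needed when {\bf A2} fails. The proof of the next result is given in Appendix \ref{app}.

\begin{proposition}\label{prop:limit}
Let $y(t,\varepsilon)\in\RR^n$ be prepared over an open ball $U$. Suppose that either $h$ is a positive semidefinite quadratic form, or $y$ takes values in $\RR^n_+$ and $h$ is a cubic form that is nonnegative on $\RR^n_+$. Suppose also that
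\[
W(t):=\lim_{\varepsilon\downarrow0}h(y(t,\varepsilon))
\]
exists and is finite for all $t\in U$, and that $W(t_0)=0$ for some $t_0\in U$. Then there are a vector-valued analytic map $\Theta$ near $t_0$ and a constant $c$ such that
\begin{equation}\label{eq:nearsos}
\big|W(t)-\|\Theta(t)\|^2\big|\le c\,\|t-t_0\|\,\|\Theta(t)\|^2\qquad\text{for }t\text{ near }t_0 .
\end{equation}
\end{proposition}

\begin{theorem}\label{th:lower}
Let $\K$ be the feasible set of \eqref{FSIPP}, where the polynomials $\varphi_j$ and $p(\cdot,y)$, $y\in\Y$, are convex. Suppose that either
\begin{enumerate}[\upshape(i)]
\item $\Y$ is a polytope and $d_y\le3$; or
\item $\Y$ is a ball or a sphere and $d_y\le2$.
\end{enumerate}
Then there is no affine map $\pi:\RR^m\to\RR^{70}$ with $\mathcal N\cap\B^{70}\subset\pi(\K)\subset\mathcal N$.
\end{theorem}

\begin{proof}
Suppose that $\pi$ exists. We restrict $x$ to the affine hull of $\K$ and translate. So we may assume that $\K$ has nonempty interior, that $0\in\K$, and that $\pi$ is linear. We discard the $\varphi_j$ that are now identically zero.

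Next we make $p$ homogeneous in $y$ and replace $\Y$ by a cone $\Gamma$. In case (i), let $v_1,\ldots,v_l$ be the vertices of $\Y$. We take $\Gamma=\RR^l_+$ and replace $p$ by
\[
\Big(\sum_iy_i\Big)^3\,p\Big(x,\frac{\sum_iy_iv_i}{\sum_iy_i}\Big).
\]
In case (ii) we may assume that $\Y$ is the unit sphere, since a ball is a projection of a sphere. We take $\Gamma=\{(y_0,y')\mid y_0=\|y'\|\}$ and replace $p$ by $y_0^2p(x,y'/y_0)$. In both cases $\K$ is unchanged, and $p(\cdot,y)$ is convex for $y\in\Gamma$.

Let $\mathcal Q$ be the closure of $\{p(\cdot,y)\mid y\in\Gamma\}$ in the space of coefficients. It is a semialgebraic set of convex polynomials that are nonpositive on $\K$, and it is stable under multiplication by nonnegative scalars. Let $\mathcal I$ consist of the $\varphi_j$ and the elements of $\mathcal Q$ of norm one. This compact family defines $\K$. A nonzero convex polynomial that is nonpositive on $\K$ is negative in the interior of $\K$, so Proposition \ref{prop:KKT} applies to $\mathcal I$.

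For each $t\in\RR^4$, the linear function $x\mapsto(\pi x)(t)$ is nonnegative on $\K$ and vanishes at $0$. Let $J:=\{j\mid\varphi_j(0)=0\}$. By Proposition \ref{prop:KKT} there are $q_{1,t},\ldots,q_{m,t}\in\mathcal Q$ with $q_{i,t}(0)=0$, and numbers $\mu_j(t)\ge0$, such that
\begin{equation}\label{eq:cert}
(\pi x)(t)=-\sum_{i=1}^m\langle\nabla q_{i,t}(0),x\rangle-\sum_{j\in J}\mu_j(t)\langle\nabla\varphi_j(0),x\rangle\qquad\text{for all }x .
\end{equation}
Choose these data semialgebraically in $t$. Then choose $y^{(i)}(t,\varepsilon)\in\Gamma$ semialgebraically, so that $p(\cdot,y^{(i)}(t,\varepsilon))$ is within distance $\varepsilon$ of $q_{i,t}$. There is an open ball $U$ on which each $\mu_j$ is either identically zero or positive. By Proposition \ref{prop:Puiseux}, after shrinking $U$ and replacing $\varepsilon$ by a power, all the $y^{(i)}$ are prepared over $U$.

Fix $t_0\in U$. For a small $\kappa>0$ there is $x^\star\in\K$ with $(\pi x^\star)(t)=\kappa Q(t-t_0)$. Define
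\[
h(y):=-p(0,y)-\langle\nabla_xp(0,y),x^\star\rangle,\qquad\beta_j:=-\langle\nabla\varphi_j(0),x^\star\rangle\quad(j\in J).
\]
By convexity, $h(y)\ge-p(x^\star,y)\ge0$ on $\Gamma$, and $\beta_j\ge-\varphi_j(x^\star)\ge0$. Since $q_{i,t}(0)=0$,
\[
W_i(t):=\lim_{\varepsilon\downarrow0}h(y^{(i)}(t,\varepsilon))=-\langle\nabla q_{i,t}(0),x^\star\rangle .
\]
At $x=x^\star$, identity \eqref{eq:cert} therefore becomes
\[
\kappa Q(t-t_0)=\sum_iW_i(t)+\sum_{j\in J}\mu_j(t)\beta_j .
\]
All terms on the right are nonnegative, so they all vanish at $t_0$. By the choice of $U$, each $\mu_j\beta_j$ then vanishes on the whole of $U$.

In case (i), $h$ is a cubic form that is nonnegative on the orthant. In case (ii), Lemma \ref{lem:low}(ii) lets us replace $h$ by a positive semidefinite quadratic form. So Proposition \ref{prop:limit} applies to every $W_i$. Stacking the resulting maps, we obtain an analytic map $\Theta$ with
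\[
\big|\kappa Q(t-t_0)-\|\Theta(t)\|^2\big|\le c\,\|t-t_0\|\,\|\Theta(t)\|^2\qquad\text{near }t_0 .
\]
This gives first $\|\Theta(t)\|^2=O(\|t-t_0\|^4)$, and then
\[
\|\Theta(t)\|^2=\kappa Q(t-t_0)+O(\|t-t_0\|^5).
\]
Hence the Taylor series of $\Theta$ at $t_0$ starts with a vector $\Theta_2$ of quadratic forms, and $\kappa Q=\|\Theta_2\|^2$. This is impossible, because $Q$ is not a sum of squares.
\end{proof}

Theorems \ref{th:describe} and \ref{th:lower} together answer the question of the introduction.

\begin{corollary}
The universal degree is $3$ for the class of balls and for the class of spheres. It is $4$ for each of the classes of boxes, simplices and polytopes. The values do not change if only compact sets $\K$ are to be described.
\end{corollary}

Recall that a form is \emph{copositive} if it is nonnegative on the standard simplex. Taking this simplex as $\Y$, with $p$ affine in $x$, gives the following.

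\begin{corollary}
The cone $\mathcal N$ is not an affine image of an affine section of the cone of copositive quadratic forms, or of copositive cubic forms, in any number of variables.
\end{corollary}

\section{Examples}\label{sec:ex}

The universal degree is a worst-case quantity, and a particular set may need less.

\begin{example}
Let $\K=\{x\in\RR^2\mid x_1^4+x_2^4\le1\}$. On the box $\Y=[-1,1]^2\times[0,1]^2$, with coordinates $(y_1,y_2,z_1,z_2)$, take
\[
p=\sum_{i=1}^2\big(4x_iy_iz_i-2y_i^2z_i-z_i^2\big)-1 .
\]
The $i$-th summand equals $x_i^4-(x_i^2-z_i)^2-2z_i(x_i-y_i)^2$. Hence $\max_\Y p=x_1^4+x_2^4-1$ for $x\in[-1,1]^2$. If $|x_i|>1$ for some $i$, then $\max_\Y p\ge4|x_i|-4>0$. So $\K$, although not a spectrahedron, has a description over a box that is affine in $x$ and cubic in the index.\qed
\end{example}

The second example shows the difference between spheres and polytopes directly. By Theorem \ref{th:lower}, the cone $\mathcal N$ has no cubic description over any polytope. It has one over a sphere in $\RR^{20}$.

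\begin{example}
By homogenization, identify $x\in\RR^{70}$ with a quartic form $x(v)=\sum x_{ijkl}v_iv_jv_kv_l$ on $\RR^5$ with symmetric coefficients. For $Z,Z'\in\mathcal S^5$, let $X(Z,Z'):=\sum x_{ijkl}Z_{ij}Z'_{kl}$. The mean value $\mu(x)$ of the form on $\Sp^4$ is linear in $x$ and positive on $\mathcal N\setminus\{0\}$. So there is $M$ such that $|X(Z,Z)|\le M\mu(x)\|Z\|^2$ for all $x\in\mathcal N$ and all $Z$. With $P$ from \eqref{eq:P}, let
\[
\begin{aligned}
\Y&:=\{(v,Z)\in\RR^5\times\mathcal S^5\mid\|v\|^2+\|Z\|^2=2\},\\
p&:=X(Z,Z)-2X(Z,vv^T)-4M\mu(x)P(v,Z).
\end{aligned}
\]
This polynomial is linear in $x$ and cubic in $(v,Z)$, and
\[
-p=x(v)-X(Z-vv^T,Z-vv^T)+4M\mu(x)P(v,Z).
\]
If $x\in\mathcal N$, then Lemma \ref{lem:pen} gives $-p\ge x(v)\ge0$ on $\Y$. Conversely, at the points $(v,vv^T)$ with $\|v\|=1$, the constraint $p\le0$ reads $x(v)\ge0$. Thus the feasible set is exactly $\mathcal N$.\qed
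\end{example}

\appendix
\section{}\label{app}

We use the following observation. Let a function have the form $\varepsilon^{-r}A(t,\varepsilon)$, with $A$ analytic on $U\times(-\varepsilon_0,\varepsilon_0)$. Suppose that it stays bounded as $\varepsilon\downarrow0$ for each fixed $t\in U$. Then the Taylor coefficients of $A$ in $\varepsilon$ of order less than $r$ vanish on $U$, so the function extends analytically across $\varepsilon=0$.

We also need a compactness statement for moving spaces of analytic functions.

\begin{lemma}\label{lem:span}
Let $e_1,\ldots,e_l$ be analytic on $U\times(-\varepsilon_0,\varepsilon_0)$, where $U$ is an open ball, and let $S\subset U$ be a closed ball of positive radius. For small $\varepsilon>0$, let $\theta_\varepsilon$ belong to the span $V_\varepsilon$ of the functions $e_j(\cdot,\varepsilon)$. If the $\theta_\varepsilon$ are uniformly bounded on $S$, then along a subsequence of any sequence $\varepsilon\downarrow0$ they converge on $S$ to a function that is analytic on $U$.
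\end{lemma}

\begin{proof}
The Gram determinant in $L^2(S)$ of any subfamily of the $e_j$ is an analytic function of $\varepsilon$. Keep a maximal subfamily for which it is not identically zero. This subfamily is a basis of $V_\varepsilon$ for all small $\varepsilon>0$.

If its Gram determinant vanishes at $\varepsilon=0$, then a nontrivial real combination of its members vanishes on $S\times\{0\}$, and hence on $U\times\{0\}$. Divide this combination by $\varepsilon$, and substitute the quotient for a member with nonzero coefficient. The new family is analytic and is still a basis of $V_\varepsilon$ for small $\varepsilon>0$. The order of vanishing of the Gram determinant has dropped by two.

After finitely many steps the Gram matrix is invertible at $\varepsilon=0$. The coordinates of $\theta_\varepsilon$ in the final basis are then bounded, and we pass to a subsequence along which they converge.
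\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Suppose first that $h(y)=\|Ry\|^2$. By the observation above, $Ry(t,\varepsilon)$ extends analytically across $\varepsilon=0$. Its value $\Theta(t)$ at $\varepsilon=0$ satisfies $W=\|\Theta\|^2$.

Now let $h$ be a cubic form. Delete the coordinates of $y$ that vanish identically; if none remains, take $\Theta=0$. Then $y_j=\varepsilon^{r_j}\bar y_j$ with $\bar y_j>0$. The cubic form
\[
h_\varepsilon(z):=h(\varepsilon^{r_1}z_1,\ldots,\varepsilon^{r_n}z_n)
\]
is nonnegative on $\RR^n_+$. By the observation, $h_\varepsilon(\bar y(t,\varepsilon))\to W(t)$ uniformly on compact subsets of $U$. Choose $\rho>0$ such that the ball of radius $2\rho$ about $\bar y(t_0,0)$ lies in $\RR^n_+$.

We perturb $h_\varepsilon$ to create an interior minimizer. Put
\[
\alpha_\varepsilon:=\sqrt{h_\varepsilon(\bar y(t_0,\varepsilon))+\varepsilon},\qquad\tilde h_\varepsilon(z):=h_\varepsilon(z)+\alpha_\varepsilon\|z-\bar y(t_0,\varepsilon)\|^2 .
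\]
Since $W(t_0)=0$, we have $\alpha_\varepsilon\to0$. The cubic $\tilde h_\varepsilon$ is coercive on $\RR^n_+$, so it has a minimizer $z_\varepsilon$ there, and
\[
\alpha_\varepsilon\|z_\varepsilon-\bar y(t_0,\varepsilon)\|^2\le\tilde h_\varepsilon(z_\varepsilon)\le\tilde h_\varepsilon(\bar y(t_0,\varepsilon))\le\alpha_\varepsilon^2 .
\]
Thus $z_\varepsilon\to\bar y(t_0,0)$ and $\tilde h_\varepsilon(z_\varepsilon)\to0$. For small $\varepsilon$, the ball of radius $\rho$ about $z_\varepsilon$ lies in $\RR^n_+$. Let $R_\varepsilon$ be the matrix given by Lemma \ref{lem:low}(i), and set $\Theta_\varepsilon(t):=R_\varepsilon(\bar y(t,\varepsilon)-z_\varepsilon)$. Then
\begin{equation}\label{eq:eps}
\big|\tilde h_\varepsilon(\bar y(t,\varepsilon))-\tilde h_\varepsilon(z_\varepsilon)-\|\Theta_\varepsilon(t)\|^2\big|\le\rho^{-1}\|\bar y(t,\varepsilon)-z_\varepsilon\|\,\|\Theta_\varepsilon(t)\|^2 .
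\end{equation}

Take a closed ball $S\subset U$ about $t_0$ on which $\|\bar y(t,\varepsilon)-z_\varepsilon\|\le\rho/2$ for all small $\varepsilon$. On $S$, inequality \eqref{eq:eps} gives $\|\Theta_\varepsilon(t)\|^2\le2\tilde h_\varepsilon(\bar y(t,\varepsilon))$, which is uniformly bounded. The $n$ coordinates of $\Theta_\varepsilon$ lie in the span of $1,\bar y_1(\cdot,\varepsilon),\ldots,\bar y_n(\cdot,\varepsilon)$. By Lemma \ref{lem:span}, along some sequence $\varepsilon\downarrow0$ the maps $\Theta_\varepsilon$ converge on $S$ to an analytic map $\Theta$. In the limit, \eqref{eq:eps} becomes
\[
\big|W(t)-\|\Theta(t)\|^2\big|\le\rho^{-1}\|\bar y(t,0)-\bar y(t_0,0)\|\,\|\Theta(t)\|^2 .
\]
Since $\bar y(\cdot,0)$ is Lipschitz on $S$, this proves \eqref{eq:nearsos}.
\end{proof}

\end{document}
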